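# Continuing the spherical-constraint bounds for 0-1 quadratic problems across the semidefinite bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Malick and Roupin bound 0-1 quadratic problems by dualizing a norm constraint with a multiplier α > 0. Under a Slater condition, their bounds increase to the semidefinite programming (SDP) bound as α tends to 0. For α < 0 their dual function is −∞. We construct a concave dual function, analytic in the interior of its domain, whose supremum τ(α) is a finite lower bound for every real α and agrees with theirs for α > 0. Assuming only that the relaxation is feasible, we show that τ is differentiable at 0 exactly when the relaxation has a unique solution. If this solution is not of rank one, τ exceeds the SDP bound for all α < 0. For fixed constraints and almost every objective, τ is analytic on an interval around 0, which depends on the instance, and there it equals the global value of the penalized problem, although that problem is nonconvex for α < 0. With O(n) constraints of bounded rank, the dual function can be evaluated at almost every multiplier in nearly cubic arithmetic time. We also derive a closed-form correction to the original bounds. On an explicit family of instances it closes almost all the gap, whereas SDP bounds with cuts of bounded support need exponentially many nodes to close a fixed fraction of it.

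**Keywords** Lagrangian duality, 0-1 quadratic programming, semidefinite programming, spherical constraint, hidden convexity, branch-and-bound

## 1 Introduction, motivations

### 1.1 The two sides of the semidefinite bound

A constrained 0-1 quadratic problem in $n$ variables can be lifted to the minimization of a linear function $\langle Q,X\rangle$ over the rank-one matrices of a spectrahedron $\mathcal C$. The elements of $\mathcal C$ have order $N=n+1$ and unit diagonal. We write $v_{\rm bin}$ for the optimal value, and $v_{\rm sdp}$ for the minimum over all of $\mathcal C$. Malick [Mal07] observed that $X\in\mathcal C$ satisfies $\|X\|\le N$ in Frobenius norm, with equality exactly when $X$ has rank one. Dualizing this "spherical constraint" gives

$$T(\alpha):=\min_{X\in\mathcal C}f_\alpha(X),\qquad f_\alpha(X):=\langle Q,X\rangle+\frac\alpha2\big(\|X\|^2-N^2\big).\tag{1}$$

The function $T$ is nonincreasing, $T(0)=v_{\rm sdp}$, and $T(\alpha)$ tends to $v_{\rm bin}$ as $\alpha\to-\infty$.

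For $\alpha>0$, problem (1) is convex. Malick and Roupin [MR13] showed that its dual function $\Theta$ is differentiable and costs one eigendecomposition. Their main result [MR13, Theorems 3 and 4] is that these bounds never exceed $v_{\rm sdp}$ and that, under a Slater condition, the best of them increases to $v_{\rm sdp}$ as $\alpha\downarrow0$. The loss is at most $\alpha N^2/2$; see for instance [WSHT17]. The solver BiqCrunch [KMR14, KMR17] keeps $\alpha>0$ and gains tightness from cutting planes. Related solvers use inequalities on up to seven indices [HP21].

The side $\alpha<0$ is the one where (1) improves on the SDP bound. There (1) is a concave minimization problem, NP-hard in general, and the dual function of [MR13] is identically $-\infty$.

Other ways of passing $v_{\rm sdp}$ are known. Anjos and Wolkowicz [AW02] dualize the identity $X^2=NX$, among others, and obtain SDPs of order about $N^2/2$. Bandeira and Kunisky [BK18] show that the degree-four sum-of-squares relaxation excludes every extreme point of the elliptope of rank at least two. The bounds of [MJHG06, SLLG12] use the distance from the hypercube to the kernel of the optimal dual slack. They compute it by an enumeration that is exponential in the dimension of this kernel.

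### 1.2 A family of bounds for every real parameter

We continue the theorem of Malick and Roupin to negative $\alpha$. Their Lagrangian treats the conic and inequality constraints by linear terms. We use convex quadratic terms instead, and let their curvature compensate for the concavity of $f_\alpha$. Let $\tau(\alpha)$ be the best resulting bound. Our contributions are the following.

- With no constraint qualification, $\tau$ is finite and concave on $\mathbb R$ and extends the bounds of [MR13]. It is differentiable at $0$ if and only if the SDP solution is unique. It then passes strictly above $v_{\rm sdp}$, unless that solution has rank one (Theorem 3).
- For fixed constraints and almost every $Q$, we have $\tau=T$ on an interval around $0$. The nonconvex problem (1) is thus solved globally by a concave maximization (Theorem 3). The interval is explicit for unconstrained problems with a unique, strictly complementary solution (Theorem 4).
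- With $O(N)$ constraints of bounded rank, an evaluation at almost any multiplier takes one eigendecomposition and $O(N^3\log^2N)$ arithmetic operations (Proposition 1).
- Under a rank condition, a second eigendecomposition gives a correction to $\Theta$ itself (Theorem 5). On explicit instances this replaces an exponentially large tree of SDP bounds with local cuts (Theorem 6).

The matrix multiplier we use is that of [AW02]. On unconstrained problems, and with the inequalities (5) below, our bounds are no tighter than the strongest relaxation of that paper. What is new is the exact continuation of (1), for general constraints, and the cost of an evaluation. Stability of a zero duality gap under perturbation is studied for quadratic programs in [CAPT22], and our argument is in the same spirit.

Section 2 sets the notation and lists the quadratic inequalities. Section 3 constructs the bounds, and Section 4 studies their cost and tightness. Section 5 compares them with cutting planes and branching.

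## 2 Semidefinite formulation and valid quadratic inequalities

### 2.1 Notation, the bounds of Malick and Roupin

Let $\mathcal S_N$ be the space of symmetric matrices of order $N\ge2$, with the trace inner product. We write $\|\cdot\|_2$ for the spectral norm, $\circ$ for the entrywise product, $e$ for the all-ones vector and $e_j$ for the coordinate vectors. The positive and negative semidefinite parts of $M$ are $M_+$ and $M_-$, so that $M=M_++M_-$.

Put $s_i(X):=a_i-\langle A_i,X\rangle$ and

$$\mathcal V:=\{X\in\mathcal S_N:\langle B_j,X\rangle=b_j,\ j\le m_E\},\qquad \mathcal C:=\{X\in\mathcal V:X\succeq0,\ s_i(X)\ge0,\ i\le m_I\}.\tag{2}$$

The equalities include $\operatorname{diag}X=e$. When there is no other constraint, we call the problem *unconstrained*. **Throughout, we assume that $\mathcal C$ is nonempty.** We denote by $\mathcal H$ the direction space of $\mathcal V$, and by $\mathcal H_0\subset\mathcal H$ that of the affine hull $\operatorname{aff}\mathcal C$. We shall use the following elementary fact.

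**(F)** Let $X\in\mathcal C$ and $H\in\mathcal H$. If $\ker X\subset\ker H$, and $\langle A_i,H\rangle=0$ whenever $s_i(X)=0$, then $X\pm tH\in\mathcal C$ for all small $t>0$.

Write $A(\lambda)=\sum_i\lambda_iA_i$ and $B(\mu)=\sum_j\mu_jB_j$. For $\lambda\ge0$ and $\alpha>0$, set $M:=Q+A(\lambda)+B(\mu)$ and $\bar X:=-M_-/\alpha$. The bound of [MR13] is

$$\Theta(\lambda,\mu,\alpha)=-a^\top\lambda-b^\top\mu-\frac\alpha2\|\bar X\|^2-\frac\alpha2N^2.\tag{3}$$

It is the dual function of (1) when the affine constraints are dualized and $X\succeq0$ is kept. Substituting $M=M_+-\alpha\bar X$ gives, for all $X\in\mathcal V$,

$$f_\alpha(X)=\Theta(\lambda,\mu,\alpha)+\lambda^\top s(X)+\langle M_+,X\rangle+\frac\alpha2\|X-\bar X\|^2.\tag{4}$$

### 2.2 Quadratic forms of the constraints

Choose $u_i>0$ with $s_i\le u_i$ on $\mathcal C$, for example $u_i=1+|a_i|+N\|A_i\|$. Every $X\in\mathcal C$ satisfies

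$$\text{(a)}\ \ X^2\preceq NX,\qquad\text{(b)}\ \ s_i(X)^2/u_i\le s_i(X),\qquad\text{(c)}\ \ (w^\top Xe_j)^2\le w^\top Xw\quad(w\in\mathbb R^N).\tag{5}$$

Inequality (a) holds because the eigenvalues of $X$ lie in $[0,N]$. Inequality (b) is a product of bound constraints, as in [SA90]. Inequality (c) is Cauchy–Schwarz with $X_{jj}=1$.

We fix a list of functions $q_k=g_k^2-\ell_k$, $k=1,\dots,K$, where $g_k,\ell_k$ are affine and $q_k\le0$ on $\mathcal C$. The first $m_I$ are $q_i=s_i^2/u_i-s_i$. Further ones, such as those given by (c), are optional and are not needed for Theorems 3 and 4. Vectors of $\mathbb R^{m_I}$ are padded with zeros when used in $\mathbb R^K$.

## 3 Semidefinite bounds by Lagrangian duality

We dualize (5a) and the inequalities $q_k\le0$, and we keep the equalities:

$$L(X;\lambda,P,\alpha):=f_\alpha(X)+\Big\langle P,\frac{X^2}N-X\Big\rangle+\sum_{k=1}^K\lambda_kq_k(X),\qquad \Phi(\lambda,P,\alpha):=\inf_{X\in\mathcal V}L(X;\lambda,P,\alpha).\tag{6}$$

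The best bound with parameter $\alpha\in\mathbb R$ is

$$\tau(\alpha):=\sup\{\Phi(\lambda,P,\alpha):\lambda\ge0,\ P\succeq0\}.\tag{7}$$

Let $\mathcal O$ be the set of $(\lambda,P,\alpha)$ for which $L$ is strongly convex on $\mathcal V$. The Hessian of $L$ is linear in the multipliers, so $\mathcal O$ is an open convex cone.

**Theorem 1 (Dual function)** *The function $\Phi$ is concave, and $\Phi(\lambda,P,\alpha)\le T(\alpha)\le v_{\rm bin}$ for $\lambda\ge0$, $P\succeq0$. It is real analytic on $\mathcal O$, where, with $X$ the minimizer in (6),*

$$\partial_{\lambda_k}\Phi=q_k(X),\qquad\nabla_P\Phi=X^2/N-X,\qquad\partial_\alpha\Phi=(\|X\|^2-N^2)/2.$$

*The supremum (7) is unchanged if it is restricted to $\mathcal O$. Finally, $\Phi(\lambda,M_+,\alpha)\ge\Theta(\lambda,\mu,\alpha)$ for $\lambda\in\mathbb R_+^{m_I}$ and $\alpha>0$.*

*Proof* The Lagrangian is affine in the multipliers, and $L\le f_\alpha$ on $\mathcal C$ when $\lambda\ge0$, $P\succeq0$. This gives the first sentence. On $\mathcal O$, the minimizer solves a nonsingular linear system whose coefficients are affine in the multipliers. It is therefore a rational function of them, and the chain rule gives the derivatives.

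For any $\alpha$, the point $z_0=(0,tI,\alpha)$ lies in $\mathcal O$ for large $t$. If $\Phi$ is finite at $z=(\lambda,P,\alpha)$, then $L(\cdot\,;z)$ is convex on $\mathcal V$. Hence $(1-\theta)z+\theta z_0\in\mathcal O$ for $0<\theta\le1$, and $\Phi$ is at least $(1-\theta)\Phi(z)+\theta\Phi(z_0)$ there. Letting $\theta\to0$ proves the claim on (7).

By (4), on $\mathcal V$ we have

$$L(X;\lambda,M_+,\alpha)=\Theta+\frac\alpha2\|X-\bar X\|^2+\frac1N\langle M_+,X^2\rangle+\sum_i\frac{\lambda_i}{u_i}s_i(X)^2\ge\Theta.\qquad\square$$

To describe the primal side of (7), call a finitely supported random matrix $Y$ with values in $\mathcal V$ *admissible* if

$$\mathbb E\,Y^2\preceq N\,\mathbb EY\qquad\text{and}\qquad\mathbb E\,q_k(Y)\le0\quad(k\le K).\tag{8}$$

Every constant $Y\in\mathcal C$ is admissible.

**Theorem 2 (Primal form)** *For every real $\alpha$, $\tau(\alpha)=\min\{\mathbb Ef_\alpha(Y):Y\text{ admissible}\}$. The first and second moments of admissible matrices form a compact set.*

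*Proof* The expectation of a quadratic function of $Y$ is affine in the moments $(\mathbb EY,\mathbb E[Y\otimes Y])$. These pairs form a convex set, since distributions can be mixed. The set is closed, because every point of $\mathcal V$ and every positive semidefinite operator with range in $\mathcal H$ are the mean and covariance of some finitely supported $Y$. Define

$$h(R,z):=\inf\{\mathbb Ef_\alpha(Y):\ \mathbb E[Y^2/N-Y]\preceq R,\ \mathbb E\,q(Y)\le z\}.$$

The trace of the first constraint gives $\mathbb E\|Y\|^2\le N^2+N\operatorname{trace}R$. So the feasible moments are bounded when $R$ is bounded. It follows that $h$ is convex, lower semicontinuous and never $-\infty$, and that the infimum is attained when finite. Also $h(0,0)<\infty$. By the Fenchel–Moreau theorem,

$$h(0,0)=\sup_{P,\lambda}\ \inf_{R,z}\ \{h(R,z)+\langle P,R\rangle+\lambda^\top z\}.$$

The inner infimum is $-\infty$ unless $P\succeq0$ and $\lambda\ge0$. In that case it equals $\inf_Y\mathbb EL(Y;\lambda,P,\alpha)=\Phi(\lambda,P,\alpha)$. □

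The next lemma adapts [BK18, Theorem 2.17], which concerns degree-four pseudomoments on the elliptope, to the weaker conditions (8) and to a general $\mathcal C$.

**Lemma 1 (Faces)** *Let $Y$ be admissible with mean $X$. Then $X\in\mathcal C$, $\mathbb E\|Y\|^2\le N^2$, and $Y$ takes its values in $\operatorname{aff}\mathcal C$. If $X$ is an extreme point of $\mathcal C$, then $Y=X$.*

*Proof* By (8), $NX\succeq\mathbb EY^2\succeq0$ and $u_is_i(X)\ge\mathbb E\,s_i(Y)^2\ge0$. Thus $X\in\mathcal C$, and taking the trace bounds $\mathbb E\|Y\|^2$. If $Xw=0$, then $\mathbb E\|Yw\|^2=0$. If $s_i(X)=0$, then $s_i(Y)=0$. So (F) applies to each value of $H=Y-X$, which proves the remaining claims. □

## 4 Study of the extended family of bounds

### 4.1 Cost of an evaluation

The minimization in (6) has about $N^2/2$ variables, but its Hessian is a low-rank modification of a Lyapunov operator. Let $F_k\in\mathcal S_N$ be the gradient of $g_k$, and let $m=m_E+K$.

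**Proposition 1 (Evaluation)** *Suppose that the $B_j$ are linearly independent, and that each $B_j$ and $F_k$ is given as a sum of a bounded number of outer products. Let $\lambda\ge0$, and suppose that the eigenvalues $\pi_1,\dots,\pi_N$ of $P/N+\alpha I/2$ satisfy $\pi_i+\pi_j\ne0$ for all $i,j$. Then one eigendecomposition and $O((N+m)^3\log^2N)$ arithmetic operations suffice to decide whether $(\lambda,P,\alpha)\in\mathcal O$ and, if so, to compute $\Phi$ and its gradient.*

*Proof* Let $\mathcal LX=\alpha X+(PX+XP)/N$. In an eigenbasis of $P$, this operator multiplies entry $(i,j)$ by $\pi_i+\pi_j$. For an explicit matrix $C$,

$$L(X)=\tfrac12\langle X,\mathcal LX\rangle+\sum_k\lambda_k\langle F_k,X\rangle^2+\langle C,X\rangle+\text{const}.$$

Let $\mathcal GX\in\mathbb R^m$ list the numbers $\langle B_j,X\rangle$ and $\sqrt{2\lambda_k}\langle F_k,X\rangle$. Put $D=\operatorname{Diag}(0_{m_E},I_K)$ and $\Sigma=D+\mathcal G\mathcal L^{-1}\mathcal G^*$. We compute in two ways the inertia of

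$$\begin{pmatrix}\mathcal L&\mathcal G^*\\ \mathcal G&-D\end{pmatrix}.$$

Eliminating the block $-I_K$ leaves the Hessian of $L$ bordered by the equalities. So $L$ is strongly convex on $\mathcal V$ exactly when this operator is nonsingular with $m$ negative eigenvalues. Eliminating $\mathcal L$ instead leaves $-\Sigma$. The condition is therefore that $\Sigma$ is nonsingular and has as many negative eigenvalues as $\mathcal L$. The minimizer is then

$$X=-\mathcal L^{-1}(C+\mathcal G^*y),\qquad\Sigma y=-\mathcal G\mathcal L^{-1}C-(b,0).$$

Apart from forming $\Sigma$, all this takes $O((N+m)^3)$ operations. In the eigenbasis, each entry of $\mathcal G\mathcal L^{-1}\mathcal G^*$ is a bounded sum of terms $\sum_{i,j}x_ix'_j/(\pi_i+\pi_j)$, where $x,x'$ are entrywise products of the given vectors. Each term needs one multiplication by a Cauchy matrix, which takes $O(N\log^2N)$ operations [Ger88]. □

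The rank hypothesis covers diagonal, linear, product and triangle constraints, as well as (5c). The hypothesis on the $\pi_i$ excludes finitely many $\alpha$ for each $P$. Raising $\alpha$ by $\gamma>0$ preserves membership in $\mathcal O$ and lowers $\Phi$ by at most $\gamma N^2/2$.

### 4.2 Tightness on both sides of zero

We first give a sufficient condition for $\tau(\alpha)=T(\alpha)$. A triple $(X,S,\lambda)$, with $X\in\mathcal C$, $S\succeq0$ and $\lambda\in\mathbb R^{m_I}_+$, is a *$\kappa$-certificate* for an objective $Q'$ if

$$SX=0,\qquad\lambda^\top s(X)=0,\qquad Q'+A(\lambda)-S\in\mathcal H_0^\perp,\tag{9}$$

$$\frac1N\langle S,H^2\rangle+\sum_i\frac{\lambda_i}{u_i}\langle A_i,H\rangle^2\ge\kappa\|H\|^2\qquad\text{for all }H\in\mathcal H.\tag{10}$$

Conditions (9) imply that $X$ minimizes $\langle Q',\cdot\rangle$ on $\mathcal C$.

**Lemma 2 (Certificates)** *Let $(X,S,\lambda)$ be a $\kappa$-certificate for $Q+\alpha X$, with $2\kappa+\alpha>0$. Then $\tau(\alpha)=T(\alpha)=f_\alpha(X)$ and $(\lambda,S,\alpha)\in\mathcal O$. If $\operatorname{aff}\mathcal C=\mathcal V$, this point attains the supremum (7).*

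*Proof* Let $H\in\mathcal H$. By (9), $\langle S,(X+H)^2\rangle=\langle S,H^2\rangle$, and $s_i(X+H)=-\langle A_i,H\rangle$ whenever $\lambda_i>0$. Hence

$$\begin{aligned}L(X+H;\lambda,S,\alpha)={}&f_\alpha(X)+\langle Q+\alpha X+A(\lambda)-S,H\rangle\\&+\frac\alpha2\|H\|^2+\frac1N\langle S,H^2\rangle+\sum_i\frac{\lambda_i}{u_i}\langle A_i,H\rangle^2.\end{aligned}$$

The second line is at least $(\kappa+\alpha/2)\|H\|^2$, so the multiplier lies in $\mathcal O$. The linear term vanishes on $\mathcal H_0$, so $L\ge f_\alpha(X)$ on $\operatorname{aff}\mathcal C$. By Lemma 1, every admissible $Y$ satisfies $\mathbb Ef_\alpha(Y)\ge\mathbb EL(Y)\ge f_\alpha(X)$. Theorem 2 gives $\tau(\alpha)\ge f_\alpha(X)\ge T(\alpha)\ge\tau(\alpha)$. If $\operatorname{aff}\mathcal C=\mathcal V$, the inequality $L\ge f_\alpha(X)$ gives the attainment. □

We come to the main result. Part (i) contains Theorems 3 and 4 of [MR13].

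**Theorem 3 (Continuation across the SDP bound)** *Let $\mathcal F$ be the set of minimizers of $\langle Q,\cdot\rangle$ on $\mathcal C$.*

*(i) The function $\tau$ is finite, concave and nonincreasing on $\mathbb R$, and $\tau\le T\le v_{\rm bin}$. Moreover $\tau(0)=v_{\rm sdp}$, and*

$$\tau(\alpha)=T(\alpha)=\sup_{\lambda\ge0,\ \mu}\Theta(\lambda,\mu,\alpha)\qquad(\alpha>0).$$

*(ii) The right derivative of $\tau$ at $0$ is $-\frac12\big(N^2-\min_{X\in\mathcal F}\|X\|^2\big)$. The function $\tau$ is differentiable at $0$ if and only if $\mathcal F$ is a single point. If this point has rank at least two, then $\tau(\alpha)>v_{\rm sdp}$ for every $\alpha<0$.*

*(iii) Fix the constraints. There is an open dense set $\mathcal U\subset\mathcal S_N$, with complement of measure zero, such that for each $Q\in\mathcal U$ the set $\mathcal F$ is a single point and, for some $\bar\alpha>0$,*

$$\tau(\alpha)=T(\alpha)\qquad\text{for all }\alpha>-\bar\alpha.$$

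*This function is real analytic on $(-\bar\alpha,\bar\alpha)$. If $\operatorname{aff}\mathcal C=\mathcal V$, the supremum (7) is attained in $\mathcal O$ for $|\alpha|<\bar\alpha$.*

*Proof* (i) By Theorem 2, $\tau$ is the minimum over a compact set of the affine functions

$$\alpha\mapsto\langle Q,\mathbb EY\rangle+\frac\alpha2\big(\mathbb E\|Y\|^2-N^2\big).$$

Their slopes are nonpositive by Lemma 1. For $\alpha\ge0$, Jensen's inequality gives $\mathbb Ef_\alpha(Y)\ge f_\alpha(\mathbb EY)\ge T(\alpha)$, so $\tau(\alpha)=T(\alpha)$. For $\alpha>0$, $f_\alpha$ is convex and coercive. The value of (1) is then a convex lower semicontinuous function of $(a,b)$, and the Fenchel–Moreau theorem gives $\sup\Theta=T(\alpha)$.

(ii) The affine functions active at $\alpha=0$ are those with $\mathbb EY\in\mathcal F$. By Danskin's theorem, the right and left derivatives are the minimum and the maximum of $(\mathbb E\|Y\|^2-N^2)/2$ over these $Y$. Jensen's inequality gives the formula for the minimum.

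If $\mathcal F=\{X^*\}$, then $X^*$ is extreme and Lemma 1 forces $Y=X^*$. The two derivatives therefore agree. If $\mathcal F$ contains two points, a fair choice between them is admissible, and so is their midpoint. These have different values of $\mathbb E\|Y\|^2$, so the derivatives differ. Finally, if $\mathcal F=\{X^*\}$ and $\operatorname{rank}X^*\ge2$, then $\tau'(0)<0$. The last claim follows by monotonicity.

(iii) We use two standard facts [BCR98]. A semialgebraic function on a Euclidean space is real analytic on an open dense semialgebraic set, and the complement of such a set has measure zero.

*Step 1: normal cones.* For $X\in\mathcal C$, let $\mathcal N(X)$ be the convex cone of objectives minimized over $\mathcal C$ at $X$. We claim that

$$\mathcal N(X)=\mathcal H_0^\perp+\{S\succeq0:SX=0\}-\operatorname{cone}\{A_i:s_i(X)=0\}.\tag{11}$$

The inclusion $\supset$ is immediate. For the other, take $X^\circ$ in the relative interior of $\mathcal C$, and let $\mathcal S(E)$ be the space of symmetric matrices with range in $E=\operatorname{range}X^\circ$. Then $\operatorname{aff}\mathcal C\subset\mathcal S(E)$. So $\mathcal C$ is the intersection of the positive semidefinite cone of $\mathcal S(E)$ with the polyhedron $\{X\in\operatorname{aff}\mathcal C:s(X)\ge0\}$. This polyhedron contains $X^\circ$, a relative interior point of the cone. Hence the normal cones add [Roc70, Theorem 23.8]. Since $\mathcal S(E)^\perp\subset\mathcal H_0^\perp$, we obtain (11).

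*Step 2: generic nondegeneracy.* This step is a known phenomenon [BDL11], for which we give a short argument. The function $Q\mapsto v_{\rm sdp}$ is concave and semialgebraic, and its superdifferential is $\mathcal F$. On an open dense semialgebraic set $\mathcal U_0$, the solution $X^*(Q)$ is therefore unique and analytic in $Q$.

Let $Q\in\mathcal U_0$, $X=X^*(Q)$ and $Q_1\in\mathcal N(X)$. By convexity of $\mathcal N(X)$, we have $X^*(Q+t(Q_1-Q))=X$ for small $t\ge0$. By analyticity, this also holds for small $t<0$. Every segment of $\mathcal N(X)$ ending at $Q$ thus extends beyond $Q$, so $Q$ lies in the relative interior of $\mathcal N(X)$ [Roc70, Theorem 6.4].

*Step 3: positive curvature.* The relative interior of the sum (11) is the sum of the relative interiors [Roc70, Corollary 6.6.2]. So (9) holds for $Q$ with $\ker S=\operatorname{range}X$, and with $\lambda_i>0$ whenever $s_i(X)=0$. Suppose that the left side of (10) vanishes at $H\in\mathcal H$. Then $SH=0$, so $\ker X\subset\ker H$. Also $\langle A_i,H\rangle=0$ for every active $i$. As $X$ is extreme, (F) gives $H=0$. Hence $Q$ has a $\kappa$-certificate with $\kappa>0$.

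*Step 4: perturbation.* Let $\kappa(Q)$ be the supremum of the $\kappa\in[0,1]$ for which $Q$ has a $\kappa$-certificate. It is defined for every $Q$ by (11), semialgebraic by the Tarski–Seidenberg theorem, and positive on $\mathcal U_0$. Let $\mathcal U\subset\mathcal U_0$ be an open dense semialgebraic set on which it is continuous.

Fix $Q\in\mathcal U$ and put $\kappa_0=\kappa(Q)/2$. By the implicit function theorem, the equation $X=X^*(Q+\alpha X)$ has an analytic solution $X_\alpha$ for $\alpha$ near $0$. For small $|\alpha|$, the objective $Q+\alpha X_\alpha$ lies in $\mathcal U$ and has a $\kappa_0$-certificate. The first component of this certificate is the unique minimizer $X_\alpha$. When also $|\alpha|<2\kappa_0$, Lemma 2 gives $\tau(\alpha)=T(\alpha)=f_\alpha(X_\alpha)$, together with the attainment. Part (i) covers all positive $\alpha$. □

When the relaxation is not exact, (ii) and concavity show that the bounds of [MR13] lose at least a fixed multiple of $\alpha$. There the loss pays for the strong convexity of the Lagrangian. Here, suppose that $\Phi(\lambda,P,\alpha)=v_{\rm sdp}+g$ with $g>0$, and let $0<\gamma<2g/N^2$. At $(\lambda,P,\alpha+\gamma)$ the Lagrangian is $\gamma$-strongly convex on $\mathcal V$, and the bound is still above $v_{\rm sdp}$.

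*Remark 1 (Exceptional objectives)* Part (iii) does not hold for all $Q$. Take the unconstrained problem with $N=6$, $K=0$ and $Q=ee^\top\oplus ee^\top$, in blocks of order 3. Here $v_{\rm sdp}=0$ and $v_{\rm bin}=2$, so $T(\alpha)>0$ for $\alpha<0$. With $X_0=\frac32I-\frac12ee^\top$ and a fair sign,

$$Y=\begin{pmatrix}X_0&\pm\sqrt3X_0\\ \pm\sqrt3X_0&X_0\end{pmatrix}$$

satisfies $\mathbb EY^2=6\,\mathbb EY$. Hence $\tau(\alpha)=0$ for all $\alpha\le0$.

Exceptions are to be expected for any tractable family. For $Q=cc^\top$ and any $\alpha<0$, we have $T(\alpha)=0$ exactly when $c^\top x=0$ for some sign vector $x$. This is the NP-complete partition problem; compare [DP93]. □

For unconstrained problems the interval in (iii) can be made explicit. The optimal dual slack at a solution $X^*$ is

$$S=Q-\operatorname{Diag}(\operatorname{diag}(QX^*)),\qquad S\succeq0,\quad SX^*=0.\tag{12}$$

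We call the problem *regular* if $X^*$ is unique and $\ker S=\operatorname{range}X^*$. By Steps 2 and 3, almost every $Q$ is regular. The argument of Step 3 also shows that, for a regular problem,

$$\kappa:=\min\{\langle S,H^2\rangle/N:\ H\in\mathcal S_N,\ \operatorname{diag}H=0,\ \|H\|=1\}>0.$$

**Theorem 4 (An explicit interval)** *For a regular unconstrained problem, $\tau(\alpha)=T(\alpha)$ whenever*

$$-\frac{\kappa}{2+\sqrt{\|S\|_2/\kappa}}\le\alpha<0,$$

*and the supremum (7) is attained in $\mathcal O$.*

*Proof* Put $\beta=-\alpha$. Let $X$ be a global minimizer of $f_\alpha$ on $\mathcal C$, and let $\varepsilon=\langle S,X\rangle=\langle Q,X-X^*\rangle$. By (5a),

$$\varepsilon\ge\langle S,X^2\rangle/N=\langle S,(X-X^*)^2\rangle/N\ge\kappa\|X-X^*\|^2.$$

By optimality of $X$, $\varepsilon\le\frac\beta2(\|X\|^2-\|X^*\|^2)\le\beta N\|X-X^*\|$. Hence $\varepsilon\le\beta^2N^2/\kappa$.

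The first-order condition says that $X$ minimizes $\langle Q-\beta X,\cdot\rangle$ on $\mathcal C$. By (12), the corresponding slack is

$$S'=S-\beta X-\operatorname{Diag}(\operatorname{diag}(SX))+\beta\operatorname{Diag}(\operatorname{diag}(X^2)).$$

Inequality (5c) with $w=Se_j$ gives $(SX)_{jj}^2\le\operatorname{trace}(SXS)\le\|S\|_2\,\varepsilon$. Since $X\preceq NI$, we get

$$S'\succeq S-\beta N\big(1+\sqrt{\|S\|_2/\kappa}\big)I.$$

The hypothesis on $\alpha$ now yields $\langle S',H^2\rangle/N\ge\beta\|H\|^2$ on $\mathcal H$. So $(X,S')$ is a $\beta$-certificate for $Q+\alpha X$, and Lemma 2 applies. □

### 4.3 Using the curvature without changing the solver

Part of the gain can be obtained from the iterates of a code that maximizes $\Theta$. Let $\Pi$ be an orthogonal projector of rank $r\ge1$, and set

$$\eta:=\min\{\|\operatorname{diag}H\|^2:H=\Pi H\Pi\in\mathcal S_N,\ \|H\|=1\},\quad\rho:=\max_j\Pi_{jj},\quad\Gamma:=2N+\frac{(1+\sqrt{\rho N})^2}\eta.\tag{13}$$

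The map $H\mapsto\operatorname{diag}H$ on this subspace, composed with its adjoint, is $\Pi\circ\Pi$. So $\eta$ is the $r(r+1)/2$-th largest eigenvalue of $\Pi\circ\Pi$, or zero if $r(r+1)/2>N$.

**Lemma 3 (Error estimate)** *Assume that $\eta>0$ and that the list $(q_k)$ contains (5c) with $w=(I-\Pi)e_j$, for each $j$. If $W=\Pi W\Pi\in\mathcal S_N$ and $Y$ is admissible, then*

$$\big(\mathbb E\|Y-W\|^2\big)^{1/2}\le\big(\Gamma\,\langle I-\Pi,\mathbb EY\rangle\big)^{1/2}+\|\operatorname{diag}W-e\|/\sqrt\eta.$$

*Proof* Put $\Pi'=I-\Pi$, $H=Y-W$, $\varepsilon=\langle\Pi',\mathbb EY\rangle$ and $g=\|\operatorname{diag}W-e\|$. As $\Pi'H=\Pi'Y$, conditions (8) give

$$\mathbb E\|\Pi'H\|^2\le N\varepsilon,\qquad\mathbb E\|\operatorname{diag}(\Pi'H)\|^2\le\varepsilon.$$

By Cauchy–Schwarz, $(\Pi H\Pi')_{jj}^2\le\Pi_{jj}\|H\Pi'e_j\|^2$. Hence $\mathbb E\|\operatorname{diag}(\Pi H\Pi')\|^2\le\rho N\varepsilon$.

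Take diagonals in $\Pi H\Pi=H-\Pi H\Pi'-\Pi'H$, and use $\|\operatorname{diag}H\|=g$. Minkowski's inequality gives

$$\big(\eta\,\mathbb E\|\Pi H\Pi\|^2\big)^{1/2}\le g+(1+\sqrt{\rho N})\sqrt\varepsilon.$$

Finally, $\|H\|^2\le\|\Pi H\Pi\|^2+2\|\Pi'H\|^2$, and the triangle inequality in $\mathbb R^2$ concludes. □

As in [MJHG06, SLLG12], we multiply a spectral gap by a squared distance. Lemma 3 replaces their enumeration by an estimate, and it does not need optimal multipliers.

**Theorem 5 (Corrected bounds)** *Let $\lambda\ge0$ and $\alpha>0$, with $M$ and $\bar X$ as in (3). Choose $1\le r<N$ such that the $(r+1)$-th smallest eigenvalue $\delta$ of $M$ is positive. Let $\Pi$ project onto the first $r$ eigenvectors, and assume that $\eta>0$. Then*

$$\widehat\Theta:=\Theta(\lambda,\mu,\alpha)+\frac\delta\Gamma\max\Big\{0,\ N-\|\bar X\|-\frac{\|\operatorname{diag}\bar X-e\|}{\sqrt\eta}\Big\}^2\le v_{\rm bin}.\tag{14}$$

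*Suppose moreover that the problem is unconstrained and regular, with $\operatorname{rank}X^*=r\ge2$. Then, for all small $\alpha>0$, the hypotheses hold at a maximizer $\mu_\alpha$ of $\Theta(\cdot,\alpha)$, and $\widehat\Theta$ tends to a limit strictly larger than $v_{\rm sdp}$ as $\alpha\downarrow0$.*

*Proof* We have $M_+\succeq\delta(I-\Pi)$ and $\bar X=\Pi\bar X\Pi$. Let $X\in\mathcal C$ have rank one. By (4),

$$\langle Q,X\rangle=f_\alpha(X)\ge\Theta+\delta\langle I-\Pi,X\rangle.$$

The constant $Y=X$ is admissible for any list, and $\|X-\bar X\|\ge N-\|\bar X\|$. Lemma 3 with $W=\bar X$ gives (14).

In the unconstrained case a maximizer $\mu_\alpha$ exists, since $I$ is a Slater point. The gradient of $\Theta$ in $\mu$ is $\operatorname{diag}\bar X-e$ [MR13, Theorem 2], so $\bar X\in\mathcal C$ at $\mu_\alpha$. By (4), $f_\alpha(\bar X)=\Theta=T(\alpha)$. Uniqueness and compactness then give $\bar X\to X^*$.

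The diagonal of $M\bar X=-\alpha\bar X^2$ reads $\mu_\alpha=-\operatorname{diag}(Q\bar X+\alpha\bar X^2)$. Thus $M$ tends to the slack $S$ of (12). Consequently $\delta$ tends to the least positive eigenvalue $\delta^*$ of $S$, and $\Pi$ tends to the projector onto $\operatorname{range}X^*$. For this projector $\eta>0$, by (F) and the extremality of $X^*$, so $\Gamma$ has a finite limit $\Gamma^*$. Therefore

$$\widehat\Theta\to v_{\rm sdp}+\delta^*(N-\|X^*\|)^2/\Gamma^*>v_{\rm sdp}.\qquad\square$$

## 5 Comparison with cutting planes and branching

We now show that the gain can be almost the whole gap, in a situation where the usual ways of strengthening $\Theta$ have little effect. Call a matrix a *sign covariance* if it equals $\mathbb E\,yy^\top$ for a random sign vector $y$. The *$\nu$-local bound* is the SDP bound with the additional requirement that every principal submatrix of order at most $\nu$ be a sign covariance. It dominates the bounds $\Theta$ strengthened by any valid inequalities on at most $\nu$ indices.

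### 5.1 The instances

Let $d\ge4$ be a power of 4. The space $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ [CCKS97]. Let $\Omega$ consist of these vectors and their negatives, so that $|\Omega|=d(d+2)$.

The traceless matrices that are diagonal in one of these bases form a space of dimension $d-1$. These spaces are mutually orthogonal, and their dimensions add up to $d(d+1)/2-1$. So for $\omega$ uniform in $\Omega$ and $R'\in\mathcal S_d$,

$$\mathbb E\,\omega\omega^\top=\frac Id,\qquad\mathbb E(\omega^\top R'\omega)^2=\frac{2\|R'\|^2+(\operatorname{trace}R')^2}{d(d+2)}.$$

Put $r=d+1$, $\xi^2=1/(d+3)$ and $\zeta^2=1-\xi^2$, with $\xi,\zeta>0$. For an integer $t\ge1$, list the following unit vectors of $\mathbb R^r$:

- the pole $(1,0)$, repeated $2t(d+2)$ times;
- each $(\xi,\zeta\omega)$ with $\omega\in\Omega$, repeated $t(d+3)$ times.

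This gives $N=t(d+1)(d+2)^2$ vectors $z_i$, of which a fraction $p=2/(r(r+1))$ are poles. Direct substitution gives

$$p+(1-p)\xi^2=\frac{(1-p)\zeta^2}d=\frac1r,\qquad \frac{p+(1-p)\xi^4}3=\frac{(1-p)\xi^2\zeta^2}d=\frac{(1-p)\zeta^4}{d(d+2)}=\frac1{r(r+2)}.$$

Odd moments of $\omega$ vanish. Expanding $R\in\mathcal S_r$ in blocks, we obtain

$$\sum_iz_iz_i^\top=\frac NrI,\qquad\sum_i(z_i^\top Rz_i)^2=N\,\frac{2\|R\|^2+(\operatorname{trace}R)^2}{r(r+2)}.\tag{15}$$

Let $Z$ have rows $z_i$, and let $X^*=ZZ^\top$. Then $\Pi=(r/N)X^*$ is a projector of rank $r$. Our instance is the unconstrained problem with $Q=I-\Pi$. Since $Q\succeq0$ and $QX^*=0$, we have $v_{\rm sdp}=0$.

### 5.2 An exponential separation

**Theorem 6 (One bound against an exponential tree)** *Let $\nu\ge3$ and $0<\epsilon<1$. There are $d$ and $c>0$ such that, for every $t$, the instance above has $v_{\rm bin}\ge cN$ and the following properties.*

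*(i) With the list of Lemma 3, there is $\alpha_0<0$ such that $\tau=T$ on $[\alpha_0,\infty)$ and $\tau(\alpha_0)\ge(1-\epsilon)v_{\rm bin}$. Also $\widehat\Theta\ge(1-\epsilon)v_{\rm bin}$ at $\alpha=1/(r^2N)$, $\mu=-r^{-3}e$.*

*(ii) After any consistent set of at most $cN$ branching decisions $X_{ij}=\pm1$, the $\nu$-local bound is at most $\epsilon\,v_{\rm bin}$. Hence a tree that branches on undetermined entries needs at least $2^{cN}$ leaves to certify a larger value with these bounds.*

*Proof* All constants in $O(\cdot)$ below are absolute. Since $\|\sum_iz_i\|\ge N\xi$,

$$v_{\rm bin}\le e^\top Qe\le N(1-r\xi^2)<2N/r.$$

Every $H=\Pi H\Pi$ can be written $(r/N)ZRZ^\top$ with $\|R\|=\|H\|$. By (15), $\eta=2r/(N(r+2))$. Also $\rho=r/N$ and $\|X^*\|=N/\sqrt r$. Thus $\Gamma=\frac{Nr}2\big(1+O(r^{-1/2})\big)$.

(i) Let $\alpha_0=-2/\Gamma$ and $\alpha_0\le\alpha\le0$. For an admissible $Y$ with mean $X$, we have $\langle X^*,X-X^*\rangle=-(N/r)\langle Q,X\rangle$. Lemma 3 with $W=X^*$ gives

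$$\mathbb Ef_\alpha(Y)-f_\alpha(X^*)=\Big(1-\frac{\alpha N}r\Big)\langle Q,X\rangle+\frac\alpha2\mathbb E\|Y-X^*\|^2\ge\Big(1+\frac{\alpha\Gamma}2\Big)\langle Q,X\rangle\ge0.$$

So $\tau(\alpha)=T(\alpha)=f_\alpha(X^*)$, and

$$\tau(\alpha_0)=\frac{N^2(1-1/r)}\Gamma=\frac{2N}r\big(1-O(r^{-1/2})\big).$$

At the stated dual point, $M=Q-r^{-3}I$. Hence $\bar X=X^*$, $\delta=1-r^{-3}$ and $\Theta\ge-N/(2r^2)$. Formula (14) gives $\widehat\Theta=\frac{2N}r(1-O(r^{-1/2}))$ as well.

Choose $d$ so large that both bounds are at least $\max\{1-\epsilon,1/2\}\cdot2N/r$, that $\sqrt d\ge\binom\nu2$, and that $r\ge8/\epsilon$. This proves (i) and shows that $v_{\rm bin}\ge N/r$. Set $c=\epsilon/(8r)$.

(ii) Let $x$ be a sign vector satisfying the decisions. Let $J$ consist of the poles and of the indices that occur in the decisions, so that $|J|\le pN+2cN$. Let $Z'$ have rows $(z_i,0)$ for $i\notin J$ and $(0,x_i)$ for $i\in J$. Then $X'=Z'Z'^\top$ lies in $\mathcal C$ and satisfies the decisions. As $Q$ is a projector and $QZ=0$,

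$$\langle Q,X'\rangle=\|Q(Z'-[Z\ \,0])\|^2\le2|J|\le\epsilon N/r\le\epsilon\,v_{\rm bin}.$$

It remains to check the local constraints. Up to a permutation,

$$X'=x_Jx_J^\top\oplus(\xi^2ee^\top+\zeta^2G),$$

where $G$ is a Gram matrix of vectors of $\Omega$. Sign covariances are closed under convex combinations, direct sums, repetition of an index and sign changes. So it suffices to consider the Gram matrix of at most $\nu$ pairwise nonparallel vectors of $\Omega$. The absolute values of its entries above the diagonal sum to at most $\binom\nu2/\sqrt d\le1$. It is therefore a convex combination of $I$ and of matrices $I\pm(e_ie_j^\top+e_je_i^\top)$, all of which are sign covariances.

Every leaf of a tree certifying more than $\epsilon\,v_{\rm bin}$ thus has depth greater than $cN$, which gives the count. □

### 5.3 Conclusions, perspectives

The bounds of Malick and Roupin form one half of a concave curve of dual bounds. For almost every objective, this curve passes analytically through the SDP value and continues, for a while, to solve the spherical penalty problem exactly. Theorem 5 gives access to part of the gain from the original dual variables.

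The interval of exactness depends on the instance and may be short. Maximizing $\Phi$ involves a semidefinite constraint and an implicit domain, and we have not bounded the number of iterations it takes. Proposition 1 counts exact arithmetic operations, and we report no numerical experiments. The instances of Section 5 are highly structured, so the size of the gain on standard test problems remains to be measured.

## References

[AW02] M.F. Anjos and H. Wolkowicz. Strengthened semidefinite relaxations via a second lifting for the Max-Cut problem. *Discrete Applied Mathematics*, 119:79–106, 2002.

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BDL11] J. Bolte, A. Daniilidis, and A.S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36:55–70, 2011.

[BK18] A.S. Bandeira and D. Kunisky. A Gramian description of the degree 4 generalized elliptope. arXiv:1812.11583, 2018.

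[CAPT22] D. Cifuentes, S. Agarwal, P.A. Parrilo, and R.R. Thomas. On the local stability of semidefinite relaxations. *Mathematical Programming*, 193:629–663, 2022.

[CCKS97] A.R. Calderbank, P.J. Cameron, W.M. Kantor, and J.J. Seidel. Z₄-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 75:436–480, 1997.

[DP93] C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. *European Journal of Combinatorics*, 14:313–333, 1993.

[Ger88] A. Gerasoulis. A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. *Mathematics of Computation*, 50:179–188, 1988.

[HP21] T. Hrga and J. Povh. MADAM: a parallel exact solver for Max-Cut based on semidefinite programming and ADMM. *Computational Optimization and Applications*, 80:347–375, 2021.

[KMR14] N. Krislock, J. Malick, and F. Roupin. Improved semidefinite bounding procedure for solving Max-Cut problems to optimality. *Mathematical Programming*, 143:61–86, 2014.

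[KMR17] N. Krislock, J. Malick, and F. Roupin. BiqCrunch: a semidefinite branch-and-bound method for solving binary quadratic problems. *ACM Transactions on Mathematical Software*, 43(4), 2017.

[Mal07] J. Malick. The spherical constraint in Boolean quadratic programs. *Journal of Global Optimization*, 39(4), 2007.

[MJHG06] U. Malik, I.M. Jaimoukha, G.D. Halikias, and S.K. Gungah. On the gap between the quadratic integer programming problem and its semidefinite relaxation. *Mathematical Programming*, 107:505–515, 2006.

[MR13] J. Malick and F. Roupin. On the bridge between combinatorial optimization and nonlinear optimization: a family of semidefinite bounds for 0-1 quadratic problems leading to quasi-Newton methods. *Mathematical Programming*, 140:99–124, 2013.

[Roc70] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[SA90] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

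[SLLG12] X. Sun, C. Liu, D. Li, and J. Gao. On duality gap in binary quadratic programming. *Journal of Global Optimization*, 53:255–269, 2012.

[WSHT17] P. Wang, C. Shen, A. van den Hengel, and P.H.S. Torr. Large-scale binary quadratic optimization using semidefinite relaxation and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 39, 2017. arXiv:1411.7564.
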